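\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cM}{\mathcal M}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\ret}{ret}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Asymptotically Exact Error of Convex Clustering\\ on Arbitrary Affinity Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

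\begin{abstract}
Rosen and Xu bounded the mean squared error of convex clustering from above, for connected affinity graphs and large enough penalties. We determine the error itself in high dimensions. With $n$ samples and $p$ features, it equals the error of an explicit random walk smoother, up to a remainder that vanishes when $\log n=o(p)$. This holds for all graphs and all penalties at once, so the affinities may depend on the data. For Gaussian noise independent of the graph, the remainder in the root mean squared error is $O(p^{-1/2})$ for every $n$. Both the growth condition and this rate are optimal. In every dimension, we also give a necessary and sufficient condition for consistency on graphs independent of the noise. It yields the exact consistency threshold for two-block random graphs.
\end{abstract}

\section{Introduction}

Given a data matrix $X\in\R^{n\times p}$, convex clustering \cite{hocking} estimates one centroid for each sample by solving
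\begin{equation}\label{eq:cc}
\hat U=\argmin_{V\in\R^{n\times p}}\ \frac12\|X-V\|^2+J(V),\qquad J(V)=\gamma\sum_{i<j}\sqrt{\Phi_{ij}}\,\|V_i-V_j\|.
\end{equation}
Here $V_i$ is the $i$th row of $V$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The affinities $\Phi_{ij}\ge0$ specify which centroids are pulled together, and $\gamma>0$ sets the strength of the pull. When $X=U+E$ is a matrix of true centroids plus noise, one would like to know how $\MSE=\|\hat U-U\|^2/(np)$ depends on $\Phi$ and $\gamma$.

Tan and Witten \cite{tan} bounded this error for uniform affinities. Rosen and Xu \cite[Theorem 1]{rosen} extended the bound to every connected affinity graph. Let $F$ be the weighted incidence matrix of the graph and $\sigma$ the sub-Gaussian norm of the noise. They showed that, with probability at least $1-1/(np)$,
\begin{equation}\label{eq:rx}
\MSE\le C\sigma^2\Big(\frac1n+\frac{\log(np)}{np}\Big)+\frac{4J(U)}{np}\qquad\text{if }\gamma\ge\sqrt p\,\|F^\dagger E\|_{\max}.
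\end{equation}
They control $F^\dagger E$ through commute times when the graph is independent of the noise, and they leave the dependent case open. Their Theorem 2 treats two clusters with edge probabilities $p_w$ within and $p_b$ between clusters. It gives consistency when $p_w\gg\sqrt{\log(n)/n}$ and $p_b/p_w\ll1/\sqrt{\log n}$, under further lower bounds on $p_b$.

A related upper bound for biclustering, in terms of algebraic connectivity, appears in \cite{biconvex}. For $p=1$, problem \eqref{eq:cc} is total variation denoising on a graph, which has oracle inequalities \cite{hutter}, bounds valid on all connected graphs \cite{padilla}, and pointwise representations \cite{chatterjee}. For general convex penalties, \cite{oymak} identifies the worst-case normalized risk as a Gaussian expectation. Other work gives sufficient conditions for recovering the clusters \cite{dunlap,sun,wang}. To our knowledge, no earlier result evaluates the error of \eqref{eq:cc} on a general graph at a given noise level, or characterizes the graphs on which it tends to zero.

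This article replaces the inequality \eqref{eq:rx} by an asymptotic equality. We substitute orthogonal vectors of the same lengths for the noise vectors and solve \eqref{eq:cc} once. The solution defines a random walk on the affinity graph, and $\hat U$ is close to the average of the data under this walk. The resulting formula is two-sided and has leading constant one. It needs neither connectivity nor a lower bound on $\gamma$, and it covers data-dependent affinities. The formula is informative only for large $p$, so we complement it with a characterization of consistency that holds for every $p$. For the random graphs above, consistency turns out to be equivalent to $np_w\to\infty$ and $p_b/p_w\to0$.

Several ingredients are borrowed. Replacing high-dimensional noise by orthogonal vectors is the geometric representation of \cite{hall}, developed there for fixed $n$. Writing a norm as a minimum of quadratics is standard \cite{bach} and underlies the algorithm of \cite{touw}. The derivative of $\hat U$ was computed in \cite{tan} for uniform affinities and in \cite{vaiter} for a general class of penalties. Our new steps are two estimates that hold uniformly over graphs, Lemmas \ref{lem:gram} and \ref{lem:jac}. They allow $n$ to be far larger than $p$, even though $n$ vectors in $\R^p$ are then far from any orthogonal system.

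\section{Convex Clustering Setup and Error Formulas}

We use the model of \cite{rosen}, conditioned on the cluster memberships. Unless stated otherwise, $c$ and $C$ are positive universal constants.

\begin{assumption}\label{as:model}
The data are $X=U+E\in\R^{n\times p}$ with $n\ge2$, where $U$ is fixed and has at most $m$ distinct rows. The rows of $E$ are independent and mean zero, and $\Ex\exp(\ip{v}{E_i}^2/\sigma^2)\le2$ for every unit vector $v$.
\end{assumption}

The affinity graph has an edge $e=(i,j)$, $i<j$, whenever $\Phi_{ij}>0$. It need not be connected. With $\delta_1,\dots,\delta_n$ the standard basis of $\R^n$, we use the following notation:
\begin{itemize}
\item the weight of an edge is $w_e=\sqrt{\Phi_{ij}}$, and its capacity is $a_e=\gamma w_e$;
\item $B$ is the matrix with columns $b_e=\delta_i-\delta_j$, so that $F=B\diag(w)$, and $\nabla_eV=V_i-V_j$;
\item a \emph{feasible flow} is a matrix $Z$ with one row $Z_e$ for each edge, such that $\|Z_e\|\le a_e$;
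\item $\prox(Y)$ is the solution of \eqref{eq:cc} for data $Y$ with $n$ rows and any number of columns.
\end{itemize}

\begin{definition}[Smoother]\label{def:H}
Given edge resistances $r_e\in[0,\infty)$, let $L=\sum_{r_e>0}b_eb_e^\top/r_e$. Let $\Pi$ be the orthogonal projection onto the vectors in $\R^n$ that are constant across every edge with $r_e=0$. Set
\[
H(r)=(I+\Pi L\Pi)^{-1}\Pi .
\]
For data $Y$, put $r^Y_e=\|\nabla_e\prox(Y)\|/a_e$ and $H_Y=H(r^Y)$.
\end{definition}

The matrix $H(r)$ is symmetric and stochastic. Its $i$th row is the law of a random walk that starts at $i$, crosses each edge $e$ at rate $1/r_e$, and stops at an exponential time of mean one. We show in Lemma \ref{lem:gram} that $\prox(Y)=H_YY$. The difficulty is that $H_X$ depends on the noise in a complicated way. The next definition removes this dependence.

\begin{definition}[Orthogonal Model]\label{def:M}
For a diagonal matrix $T\in\R^{n\times n}$, let $Y=[U,\,T]\in\R^{n\times(p+n)}$ and $H=H_Y$. The predicted error is
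\begin{equation}\label{eq:M}
\cM(T)=\frac{\|\prox(Y)-[U,\,0]\|^2}{np}=\frac{\|(I-H)U\|^2+\|HT\|^2}{np}.
\end{equation}
\end{definition}

The first term on the right is the bias caused by walks that leave their cluster. For $T=\tau I$, we have $\|HT\|^2=\tau^2\tr H^2$, which measures how often two independent walks from the same node stop at the same place. Computing $\cM(T)$ takes one convex clustering fit.

\begin{theorem}\label{thm:all}
Let Assumption \ref{as:model} hold with $\log(np)\le p$, and take $T=\diag(\|E_1\|,\dots,\|E_n\|)$ in Definition \ref{def:M}. With probability at least $1-1/(np)$, simultaneously for all $\Phi$ and all $\gamma>0$,
\[
\Big|\sqrt{\MSE}-\sqrt{\cM(T)}\Big|+\frac{\|\hat U-HX\|}{\sqrt{np}}\le C\sigma\bigg\{\Big(\frac{\log(np)}{p}\Big)^{1/4}+\Big(\frac mp\Big)^{1/2}\bigg\}.
\]
\end{theorem}

The event does not depend on $\Phi$ or $\gamma$. Hence the theorem covers nearest neighbor graphs, kernel weights, and any data-driven tuning rule. Given the graph and $\gamma$, the prediction involves the noise only through its $n$ lengths. Since $\prox$ is $1$-Lipschitz,
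\begin{equation}\label{eq:lipT}
\big|\sqrt{\cM(T)}-\sqrt{\cM(T')}\big|\le\|T-T'\|/\sqrt{np}.
\end{equation}
We may therefore use the nonrandom matrix $T=s\sqrt p\,I$ in the error formula whenever
\begin{equation}\label{eq:shell}
\sum_{i=1}^n\big(\|E_i\|-s\sqrt p\big)^2=o_P(np)\quad\text{for a constant }s>0.
\end{equation}
This holds, for example, if $p\to\infty$, $\sigma$ is bounded, and the entries of $E$ are independent with variance $s^2$.

When the noise is Gaussian and the graph does not depend on it, the remainder is smaller and the restriction on $n$ disappears. Let $\hat k\le n$ be the number of fitted clusters, that is, the number of connected components formed by the edges with $\nabla_e\hat U=0$.

\begin{theorem}\label{thm:gauss}
Let Assumption \ref{as:model} hold with $E_i\sim N(0,\Sigma)$ and $\Sigma$ positive definite. Take $T=\sqrt{\tr\Sigma}\,I$ in Definition \ref{def:M}. For all $n$ and $p$, and all nonrandom $\Phi$ and $\gamma>0$,
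\[
\Ex\|\hat U-HX\|^2\le(m+1)\|\Sigma\|_{\rm op}\,\Ex\hat k .
\]
Consequently,
\[
\Big|\sqrt{\Ex\,\MSE}-\sqrt{\cM(T)}\Big|\le\sqrt{\frac{(m+1)\|\Sigma\|_{\rm op}\,\Ex\hat k}{np}}\le\sqrt{\frac{(m+1)\|\Sigma\|_{\rm op}}{p}} .
\]
\end{theorem}

Random graphs independent of $E$ are covered by conditioning. The Gaussian Poincar\'e inequality bounds the variance of $\sqrt{\MSE}$ by $\|\Sigma\|_{\rm op}/(np)$, so the formula also describes the realized error. Moreover, $H\one=\one$ gives $np\,\cM(T)\ge\tr\Sigma$. For isotropic noise, it follows that $\Ex\,\MSE/\cM(T)\to1$ whenever $m\,\Ex\hat k=o(p)$, however small the error is.

The rate in Theorem \ref{thm:gauss} cannot be improved. Likewise, no version of Theorem \ref{thm:all} with a vanishing remainder extends beyond $\log n=o(p)$.

\begin{proposition}\label{prop:sharp}
Let $U=0$ and let $E$ have independent standard normal entries.
\begin{enumerate}
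\item[(a)] For the unweighted star with $\gamma=\sqrt p$ and $n\ge Cp$, we have $\sqrt{\Ex\,\MSE}-\sqrt{\cM(\sqrt p\,I)}\ge c/\sqrt p$.
\item[(b)] Let $n\to\infty$ with $\log n\ge\nu p$ for a fixed $\nu>0$. There are data-dependent connected graphs and penalties for which $\cM(T)\to0$ in probability, with $T$ as in either theorem, while $\MSE\ge c(\nu)>0$ with probability tending to one.
\end{enumerate}
\end{proposition}

The bound \eqref{eq:rx} can be smaller than the worst-case remainders above. The next result shows that the formula still refines it in that case, because the error of the formula is of smaller order than the right-hand side of \eqref{eq:rx}.

\begin{proposition}\label{prop:compare}
Let $E$ have independent $N(0,s^2)$ entries, let $\Phi$ be nonrandom and connected, and let $\gamma\ge\sqrt p\,\|F^\dagger E\|_{\max}$. As $p\to\infty$, with $n$ arbitrary,
\[
\MSE=\cM(s\sqrt p\,I)+o_P(1)\Big(\frac{s^2}{n}+\frac{J(U)}{np}\Big).
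\]
\end{proposition}

\section{Further Bounds via Return Probabilities}

We now allow any dimension, including fixed $p$, and ask which graphs make convex clustering consistent. We start from a form of the usual basic inequality for penalized least squares; compare \cite{hutter,rosen,tan}.

\begin{lemma}\label{lem:oracle}
For all $\Phi$ and $\gamma$, every $V\in\R^{n\times p}$ and every feasible flow $Z$,
\[
\|\hat U-U\|^2\le\|V-U\|^2+4J(V)+\|E-BZ\|^2 .
\]
\end{lemma}

The bound \eqref{eq:rx} comes from the choice $V=U$ and $Z_e=w_e(F^\dagger E)_e$. That flow averages the noise over the whole graph, so a single bottleneck forces $\gamma$ to be large. It is enough to average over the range of a stopped walk. For $t>0$, let $L_w=\sum_ew_eb_eb_e^\top$ and $R_t=(I+tL_w)^{-1}$, and define
\[
\ret(t)=\frac{\tr R_t}{n},\qquad \cut(t)=\min_{V}\bigg\{\frac{\|V-U\|^2}{np}+\frac{t}{n\sqrt p}\sum_ew_e\|\nabla_eV\|\bigg\}.
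\]
The first quantity is the average probability that the walk with rates $w_e$ is at its starting node after an exponential time of mean $t$. The second measures the between-cluster edges, allowing for a small modification of the centroids. Their best trade-off is
\[
\Theta=\inf_{t>0}\{\ret(t)+\cut(t)\},
\]
which depends only on $\Phi$ and $U$. For the lower bound we need a normalization. It holds in any fixed mixture model with nonzero noise.

\begin{assumption}\label{as:scale}
For a constant $\kappa\in(0,1)$ and all $i,j$, we have $\sigma\le1/\kappa$, $\Ex\|E_i\|\ge\kappa\sqrt p$, and $\|U_i-U_j\|\le\sqrt p/\kappa$.
\end{assumption}

\begin{theorem}\label{thm:crit}
Let Assumption \ref{as:model} hold and let $\Phi$ be nonrandom.
\begin{enumerate}
\item[(a)] For all $t,\lambda>0$, the choice $\gamma=4\lambda t\sqrt p$ gives
\[
\Ex\,\MSE\le2\sigma^2\ret(t)+\max(1,16\lambda)\cut(t)+4\sigma^2e^{-\lambda^2/(2\sigma^2)}.
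\]
\item[(b)] If Assumption \ref{as:scale} holds and $\Theta\ge\theta>0$, then $\inf_{\gamma>0}\MSE\ge c$ with probability at least $1-C/n$. Here $c$ and $C$ depend only on $\theta$ and $\kappa$.
\end{enumerate}
\end{theorem}

Neither part contains a factor of $\log n$, so together they give an exact criterion. Theorem \ref{thm:all} transfers the criterion to data-dependent graphs.

\begin{corollary}\label{cor:iff}
Let Assumptions \ref{as:model} and \ref{as:scale} hold with $m$ and $\kappa$ fixed, and let $n\to\infty$. Suppose that either
\begin{enumerate}
\item[(i)] $\Phi$ is independent of $E$, and $p$ is arbitrary; or
\item[(ii)] $\Phi$ depends on the data in any way, $\log n=o(p)$, and \eqref{eq:shell} holds.
\end{enumerate}
Then $\inf_{\gamma>0}\MSE\to0$ in probability if and only if $\Theta\to0$ in probability.
\end{corollary}

\subsection{Results for Specific Affinity Graphs}

In this subsection $U$ has two clusters of size $n/2\ge2$, whose centers are at distance $\Delta$, and the graph is unweighted. Let $d_i$ and $d_i'$ count the neighbors of node $i$ inside and outside its cluster. When the degrees are large and nearly constant, \eqref{eq:M} reduces to a problem in two variables.

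\begin{corollary}\label{cor:limit}
Let $E$ have independent $N(0,s^2)$ entries and let $\Delta=2\mu\sqrt p$, with $s,\mu>0$ fixed. Suppose that $p\to\infty$, and that either $(\Phi,\gamma)$ is independent of $E$ or $\log n=o(p)$. Suppose also that, for constants $\alpha,\beta\ge0$,
\[
\frac{\gamma}{\sqrt p}+\frac1n\sum_{i=1}^n\bigg\{\Big(\frac{\gamma d_i}{\sqrt p}-\alpha\Big)^2+\Big(\frac{\gamma d_i'}{\sqrt p}-\beta\Big)^2\bigg\}\to0\quad\text{in probability}.
\]
Then $\MSE\to(x-\mu)^2+y^2$ in probability, where $(x,y)\in\R^2$ minimizes
\begin{equation}\label{eq:two}
(x-\mu)^2+(y-s)^2+\sqrt2\,\alpha|y|+\beta\sqrt{4x^2+2y^2}.
\end{equation}
\end{corollary}

Only the degrees enter the limit, so bottlenecks have no effect in this regime. If $\alpha\ge\sqrt2s$ and $\beta<\mu$, then $(x,y)=(\mu-\beta,0)$ and the limit is $\beta^2$. The last term of \eqref{eq:rx} tends to $4\beta\mu$, which can be larger by an arbitrary factor. For general $\alpha$, the limit approaches $\beta^2+(s-\alpha/\sqrt2)_+^2$ as $\mu\to\infty$. If the degree ratio $\rho=\beta/\alpha$ is held fixed, the minimum of this expression over the penalty is $2\rho^2s^2/(1+2\rho^2)$.

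Finally, we return to the random graphs of \cite[Theorem 2]{rosen}, in any dimension.

\begin{corollary}\label{cor:sbm}
Let Assumption \ref{as:model} hold. Let edges appear independently of each other and of $E$, with probability $p_w>0$ within clusters and $p_b$ between them.
\begin{enumerate}
\item[(a)] If $p_b\le\rho p_w$ with $0<\rho\le1/2$, then there is a nonrandom $\gamma$ for which
\[
\Ex\,\MSE\le C\sigma^2\Big(\frac1{np_w}+\rho^2\log\frac1\rho\Big).
\]
\item[(b)] Let Assumption \ref{as:scale} hold, let $\Delta\ge\kappa\sqrt p$, and let $n\to\infty$. Then $\inf_{\gamma>0}\MSE\to0$ in probability if and only if $np_w\to\infty$ and $p_b/p_w\to0$.
\end{enumerate}
\end{corollary}

For $\rho=p_b/p_w\le1/2$, the corresponding rate in \cite{rosen} is $\sqrt{\log n}\,\{1/(\sqrt n\,p_w)+\rho\}$. Part (a) nearly squares the dependence on $\rho$ and removes the factor $\sqrt{\log n}$. It also replaces the requirement $np_w\gg\sqrt{n\log n}$ by $np_w\to\infty$.

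\section{Discussion and Future Directions}

In high dimensions, convex clustering acts as a linear smoother whose resistances are determined by the orthogonal model. This gives its error for every affinity graph along the whole solution path. In any dimension, consistency on a graph independent of the noise requires exactly one thing: a time scale on which the walk has spread out while the cost of the cut is still small.

Three questions remain open. First, Proposition \ref{prop:sharp} shows that the condition $\log n=o(p)$ is needed in Theorem \ref{thm:all}, but we do not know whether the exponent $1/4$ can be raised to $1/2$. Second, the proof of Theorem \ref{thm:gauss} uses Gaussian integration by parts, and we have not extended it to other noise distributions. Third, for data-dependent graphs in fixed dimension, our only general bound is Lemma \ref{lem:oracle}. By Proposition \ref{prop:sharp}(b), a formula for that case must take into account how the graph was built.

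\appendix

\section{Proofs of main results}

Write $f_Y(V)=\|Y-V\|^2+2J(V)$. We use three standard facts from convex analysis.
\begin{itemize}
\item[(P1)] $V=\prox(Y)$ if and only if $Y-V=BZ$ for a feasible flow $Z$ with $\ip{Z_e}{\nabla_eV}=a_e\|\nabla_eV\|$ for all $e$.
\item[(P2)] $f_Y(V)\ge f_Y(\prox(Y))+\|V-\prox(Y)\|^2$ for all $V$.
\item[(P3)] $\|\prox(Y)-\prox(Y')\|^2\le\ip{Y-Y'}{\prox(Y)-\prox(Y')}$. In particular, $\prox$ is $1$-Lipschitz.
\end{itemize}
Every feasible flow satisfies $|\ip{BZ}{V}|\le J(V)$. Adding one vector to all rows of $Y$ adds it to all rows of $\prox(Y)$ and leaves $H_Y$ unchanged. Unless stated otherwise, we therefore assume that one row of $U$ is zero. Let $P\in\R^{p\times p}$ be the orthogonal projection onto the row space of $U$, which has dimension at most $m-1$. Put $E^\parallel=EP$ and $E^\perp=E(I-P)$.

\subsection{Proof of Theorem \ref{thm:all}}

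We first show that convex clustering is stable under entrywise changes of the Gram matrix. With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, define
\[
Q_r(Y,V)=\|Y-V\|^2+\sum_e\frac{\|\nabla_eV\|^2}{r_e},\qquad g_Y(r)=\min_VQ_r(Y,V)+\sum_ea_e^2r_e .
\]
The minimum is that of a quadratic over $\{V:\Pi V=V\}$. It is attained only at $V=H(r)Y$, and
\begin{equation}\label{eq:g}
\min_VQ_r(Y,V)=\ip{YY^\top}{I-H(r)}.
\end{equation}

\begin{lemma}\label{lem:gram}
Each $H(r)$ is symmetric, has nonnegative entries, and satisfies $H(r)\one=\one$. For every $Y$, we have $\prox(Y)=H_YY$ and $g_Y(r^Y)=\min f_Y$. For all $r$,
\begin{equation}\label{eq:gap}
\|H(r)Y-\prox(Y)\|^2\le g_Y(r)-g_Y(r^Y).
\end{equation}
For any $Y$ and $Y'$ with $n$ rows,
\begin{equation}\label{eq:stab}
\|H_YY'-\prox(Y')\|^2\le\ip{Y'Y'^\top-YY^\top}{H_{Y'}-H_Y}.
\end{equation}
\end{lemma}

\begin{proof}
Symmetry holds because $\Pi$ commutes with $\Pi L\Pi$, and $H(r)\one=\one$ because $Q_r(\one,\one)=0$. If $y\in\R^n$ is nonnegative, replacing $v$ by its entrywise absolute value does not increase $Q_r(y,v)$. Uniqueness of the minimizer gives $H(r)y\ge0$, so the entries of $H(r)$ are nonnegative.

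For $x\ge0$ we have $2a_ex\le x^2/r_e+a_e^2r_e$, with equality at $r_e=x/a_e$. Hence
\begin{equation}\label{eq:amgm}
f_Y(V)\le Q_r(Y,V)+\sum_ea_e^2r_e,
\end{equation}
with equality at $(V,r)=(\prox(Y),r^Y)$. This pair therefore minimizes the right-hand side jointly, which gives $\prox(Y)=H_YY$ and $g_Y(r^Y)=\min f_Y$. By \eqref{eq:amgm} we also have $g_Y(r)\ge f_Y(H(r)Y)$, and (P2) yields \eqref{eq:gap}.

Finally, apply \eqref{eq:gap} to $Y'$ with $r=r^Y$, and add $g_Y(r^{Y'})-g_Y(r^Y)\ge0$ to the right-hand side. The terms $\sum_e a_e^2r_e$ cancel, and \eqref{eq:g} gives \eqref{eq:stab}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $Y=[U,T]$ and $X'=U+E^\perp$, and set
\[
\eta=\|E^\parallel\|^2+n\max_{i\ne j}|\ip{E_i^\perp}{E_j^\perp}|.
\]
This quantity does not involve $\Phi$ or $\gamma$. Since $U(E^\perp)^\top=0$,
\[
W:=X'X'^\top-YY^\top=E^\perp(E^\perp)^\top-T^2 .
\]
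The diagonal entries of $W$ are $-\|E_i^\parallel\|^2$, and the other entries are $\ip{E_i^\perp}{E_j^\perp}$. Thus $|\ip WS|\le\eta$ for every stochastic matrix $S$.

By \eqref{eq:stab}, $\|\prox(X')-HX'\|\le\sqrt{2\eta}$. Both $\|\hat U-\prox(X')\|$ and $\|HX-HX'\|$ are at most $\|E^\parallel\|\le\sqrt\eta$. Furthermore,
\[
\|HX'-U\|^2=\|(I-H)U\|^2+\|HE^\perp\|^2=np\,\cM(T)+\ip{W}{H^2},
\]
and $H^2$ is stochastic. The triangle inequality now gives
\[
\|\hat U-HX\|\le4\sqrt\eta,\qquad\Big|\|\hat U-U\|-\sqrt{np\,\cM(T)}\Big|\le4\sqrt\eta .
\]

It remains to bound $\eta$. A union bound over a $1/2$-net of the sphere shows that an $N$-dimensional vector with sub-Gaussian norm $\sigma$ has length at most $C\sigma\sqrt{N+u}$, with probability at least $1-e^{-u}$. We apply this to each $E_j$. We also apply it to $E^\parallel$, which lies in a space of dimension at most $nm$ and has sub-Gaussian norm at most $C\sigma$, because its rows are independent and centered \cite{vershynin}. For $i\ne j$, conditionally on $E_j$, we have
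\[
|\ip{E_i^\perp}{E_j^\perp}|=|\ip{E_i}{E_j^\perp}|\le\sigma\|E_j\|\sqrt u
\]
with probability at least $1-2e^{-u}$. Take $u=C\log(np)$ and use $\log(np)\le p$. A union bound gives $\eta\le C\sigma^2n\{m+\sqrt{p\log(np)}\}$ with probability at least $1-1/(np)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

Write $\hat r=r^X$ and $\hat H=H_X$. The next lemma shows that the dependence of $\hat H$ on $X$ contributes at most $\hat k$ degrees of freedom, whatever the dimension or the number of edges. The identity \eqref{eq:foster} in its proof is a version of Foster's theorem on effective resistances \cite{foster}.

\begin{lemma}\label{lem:jac}
For almost every $X$, the derivative of $\prox$ at $X$ is $V\mapsto\hat HV+\mathcal D(V)$, where $\mathcal D$ is a symmetric positive semidefinite operator on $\R^{n\times p}$ with $\tr\mathcal D\le\hat k-\tr\hat H$.
\end{lemma}

\begin{proof}
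A Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set \cite[Section 3.1]{evans}. Apply this to $\prox$ and to each map $\nabla_e\prox$. At almost every $X$, the derivative exists and takes values in
\[
\mathcal S=\{V:\nabla_eV=0\text{ whenever }\hat r_e=0\}.
\]
Fix such an $X$. For $\hat r_e>0$, let $u_e=\nabla_e\hat U/\|\nabla_e\hat U\|$. Define symmetric operators $\mathcal A$ and $\mathcal N$ on $\mathcal S$ by
\[
\ip{V}{\mathcal AV}=\|V\|^2+\sum_{\hat r_e>0}\frac{\|\nabla_eV\|^2}{\hat r_e},\qquad
\ip{V}{\mathcal NV}=\sum_{\hat r_e>0}\frac{\ip{u_e}{\nabla_eV}^2}{\hat r_e}.
\]
Then $\mathcal N\succeq0$ and $\mathcal A-\mathcal N\succeq I$. Let $L$ and $\Pi$ be as in Definition \ref{def:H} for $\hat r$. The projection onto $\mathcal S$ is $V\mapsto\Pi V$, and $\mathcal A^{-1}(\Pi V)=\hat HV$.

For $X'$ near $X$, the edges with $\hat r_e>0$ remain unfused. The other edges satisfy $\Pi b_e=0$. Multiplying (P1) by $\Pi$ therefore gives
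\[
\Pi X'=\Pi\prox(X')+\sum_{\hat r_e>0}a_e\,\Pi b_e\,\frac{\nabla_e\prox(X')}{\|\nabla_e\prox(X')\|}.
\]
Differentiating at $X'=X$ shows that the derivative of $\prox$ is $V\mapsto(\mathcal A-\mathcal N)^{-1}(\Pi V)$. Hence $\mathcal D=(\mathcal A-\mathcal N)^{-1}-\mathcal A^{-1}\succeq0$ on $\mathcal S$, and $\mathcal D=0$ on $\mathcal S^\perp$.

Put $\mathcal G=\mathcal A^{-1/2}\mathcal N\mathcal A^{-1/2}$. The inequality $\mathcal A-\mathcal N\succeq I$ says that $\mathcal A^{-1}\preceq I-\mathcal G$. Since $(I-\mathcal G)^{-1}\mathcal G$ is positive semidefinite,
\[
\tr\mathcal D=\tr\big\{\mathcal A^{-1}(I-\mathcal G)^{-1}\mathcal G\big\}\le\tr\mathcal G .
\]
Each edge contributes a rank-one term to $\mathcal N$, and $\|u_e\|=1$. Using $\hat H+\hat HL\Pi=\Pi$ and $\tr\Pi=\hat k$, we obtain
\begin{equation}\label{eq:foster}
\tr\mathcal G=\sum_{\hat r_e>0}\frac{b_e^\top\hat Hb_e}{\hat r_e}=\tr(\hat HL)=\hat k-\tr\hat H .
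\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $\tau^2=\tr\Sigma$ and $Y=[U,\tau I]$, so that $\Ex XX^\top=YY^\top$. Since $r^Y$ is nonrandom, \eqref{eq:g} gives $\Ex g_X(r^Y)=g_Y(r^Y)=\min f_Y$. By \eqref{eq:gap},
\begin{equation}\label{eq:values}
\Ex\|\hat U-HX\|^2\le\min f_Y-\Ex\min f_X .
\end{equation}

We bound $\min f_Y$ by using \eqref{eq:amgm} with $r=\hat r$ and $V=[\hat UP,\ \tau\hat H]$:
\[
\min f_Y\le Q_{\hat r}(U,\hat UP)+\tau^2(n-\tr\hat H)+\sum_ea_e^2\hat r_e .
\]
Next, split $Q_{\hat r}(X,\hat U)$ along $P$ and $I-P$. Since $\hat U(I-P)=\hat HE^\perp$, equation \eqref{eq:g} gives
\[
\min f_X=Q_{\hat r}(U+E^\parallel,\hat UP)+\|E^\perp\|^2-\ip{E^\perp}{\hat U}+\sum_ea_e^2\hat r_e .
\]
In the difference of these two displays, all sums over edges cancel. What remains is
\begin{equation}\label{eq:diff}
\min f_Y-\min f_X\le\big\{n\tau^2-\|E\|^2-2\ip EU\big\}+\ip{E(I+P)}{\hat U}-\tau^2\tr\hat H .
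\end{equation}
The term in braces has mean zero.

Let $\mathcal R$ be the operator $V\mapsto V(I+P)\Sigma$, whose norm is at most $2\|\Sigma\|_{\rm op}$. Gaussian integration by parts for the Lipschitz map $\prox$ \cite{stein}, together with Lemma \ref{lem:jac}, gives
\begin{align*}
\Ex\ip{E(I+P)}{\hat U}&=\Ex\big[\tr\hat H\cdot\tr\{(I+P)\Sigma\}+\tr(\mathcal D\mathcal R)\big]\\
&\le\Ex\big[\{\tau^2+(m-1)\|\Sigma\|_{\rm op}\}\tr\hat H+2\|\Sigma\|_{\rm op}(\hat k-\tr\hat H)\big].
\end{align*}
Since $0\le\tr\hat H\le\hat k$, combining this with \eqref{eq:values} and \eqref{eq:diff} proves the first claim. The second follows from $\Ex\|HX-U\|^2=np\,\cM(T)$ and the triangle inequality in $L^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:sharp}}

\begin{proof}
(a) In the orthogonal model, let each leaf $i$ send the flow $\sqrt p\,(\delta_i-\one/n)$ to the center. This flow is feasible, so (P1) shows that all rows fuse. Thus $H=\one\one^\top/n$ and $\cM(\sqrt p\,I)=1/n$. For the actual data, (P1) gives $\|\hat U_i-E_i\|\le\sqrt p$ at each leaf. Hence $\Ex\|\hat U_i\|^2\ge\Ex(\|E_i\|-\sqrt p)_+^2$. The right-hand side is positive for each $p$, and it is bounded away from zero by the central limit theorem. So $\Ex\,\MSE\ge c/p$, and the claim follows for $n\ge Cp$.

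(b) The unit sphere of $\R^p$ contains at least $\max(2,e^{cp})$ points at mutual distance at least one. We can therefore choose such points $v_1,\dots,v_K$ with $K\le\sqrt n$ and $\log K\ge c(\nu)p$. By Sudakov's inequality \cite{vershynin}, the variables $\xi_i=\max_k\ip{E_i}{v_k}$ have mean at least $c\sqrt{\log K}$. They are independent and have variance at most one.

Group the samples by the maximizing index $k(i)$, and put a clique on each group. For large $\gamma$, both the fit and the orthogonal model replace each row by its group mean. Then
\[
\cM(T)\le\frac{K\max_iT_{ii}^2}{np}=O_P\Big(\frac{p+\log n}{\sqrt n\,p}\Big)\to0 .
\]
On the other hand, $\sqrt n\,\|\hat U\|\ge\sum_i\ip{\hat U_i}{v_{k(i)}}=\sum_i\xi_i$. Chebyshev's inequality gives $\MSE\ge c'(\nu)>0$ with probability tending to one. Finally, connect the groups by edges of total capacity $\epsilon$. By (P1) and (P3), this moves each solution by at most $2\epsilon$, and $\epsilon$ is arbitrary.
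\end{proof}

\subsection{Proof of Proposition \ref{prop:compare}}

\begin{proof}
Let $U^0=\prox(U)$. Since $f_U(U^0)\le f_U(U)$, we have $\|U^0-U\|^2\le2J(U)$ and $J(U^0)\le J(U)$. Put $\bar E=\one\one^\top E/n$ and $\epsilon=\max_e\|(F^\dagger E)_e\|/\gamma$. By connectivity, $E-\bar E=BZ$ with $Z_e=w_e(F^\dagger E)_e$, and $\|Z_e\|\le\epsilon a_e$.

Suppose $\epsilon\le1/2$, and let $V=\hat U-\bar E=\prox(U+BZ)$. Comparing the objective values at $V$ and $U$ gives $J(V)\le J(U)+\epsilon\{J(V)+J(U)\}$, so $J(V)\le3J(U)$. By (P3),
\[
\|V-U^0\|^2\le\ip{BZ}{V-U^0}\le4\epsilon J(U).
\]
The columns of $U^0-U$ sum to zero, so $U^0-U$ is orthogonal to $\bar E$. Therefore
\begin{equation}\label{eq:near}
\Big|\|\hat U-U\|-\sqrt{\|U^0-U\|^2+\|\bar E\|^2}\Big|\le2\sqrt{\epsilon J(U)} .
\end{equation}
The same argument applies to the orthogonal model, with signal $[U,0]$ and noise $[0,s\sqrt p\,I]$. It gives \eqref{eq:near} with $\sqrt{np\,\cM}$ in place of $\|\hat U-U\|$, with $s^2p$ in place of $\|\bar E\|^2$, and with $\epsilon'=\zeta\sqrt p/\gamma$ in place of $\epsilon$. Here $\zeta=s\max_e\|(F^\dagger)_e\|$. Since $\|\bar E\|^2=s^2p\{1+o_P(1)\}$, it suffices to show that $\epsilon$ and $\epsilon'$ tend to zero in probability.

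The $p$ column maxima of $|F^\dagger E|$ are independent and identically distributed. Their mean $\omega$ is at least $\zeta\sqrt{2/\pi}$, and their variance is at most $\zeta^2$ by the Poincar\'e inequality. Also, one row of $F^\dagger E$ has $p$ independent $N(0,\zeta^2)$ entries. Hence $\|F^\dagger E\|_{\max}\ge\max(\omega/2,\ \zeta\sqrt{\log p})$ with probability tending to one. Chevet's inequality \cite{vershynin} gives $\Ex\max_e\|(F^\dagger E)_e\|\le C(\zeta\sqrt p+\omega)$. Thus $\epsilon+\epsilon'=O_P(1/\sqrt{\log p})$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:oracle}}

\begin{proof}
Expanding (P2) with $X=U+E$ gives
\[
\|\hat U-U\|^2+\|\hat U-V\|^2\le\|V-U\|^2+2\ip{E}{\hat U-V}+2J(V)-2J(\hat U).
\]
Now use $\ip{BZ}{\hat U-V}\le J(\hat U)+J(V)$ and $2\ip{E-BZ}{\hat U-V}\le\|E-BZ\|^2+\|\hat U-V\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:crit}}

For part (b) we need to convert a large return probability into many sets with small boundary. Let $w(\partial S)$ be the total weight of the edges with exactly one endpoint in $S$.

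\begin{lemma}\label{lem:sets}
For each $\theta\in(0,1]$ there are $c_1\in(0,1)$ and $C_1>0$ with the following property. If $\ret(t)\ge\theta/2$, then there are at least $c_1n$ disjoint nonempty node sets $S_j$ with $\sum_jw(\partial S_j)\le C_1n/t$.
\end{lemma}

\begin{proof}
The matrix $R_t$ is symmetric and stochastic by Lemma \ref{lem:gram}. Hence at least $\theta n/4$ nodes $i$ have $(R_t)_{ii}\ge\theta/4$; call these nodes slow. For a slow node $i$, the vector $v=R_t\delta_i$ is a probability vector with $v_i\ge\theta/4$, and
\[
t\,v^\top L_wv\le v^\top(I+tL_w)v=v_i\le1 .
\]
At most $8/\theta$ entries of $v$ exceed $\theta/8$. So $(\theta/8,\theta/4)$ contains an open interval of length $h=(\theta/8)/(1+8/\theta)$ that contains no entry of $v$. Let $A_i$ be the set of nodes whose entries lie above this interval. Then $i\in A_i$, $|A_i|\le8/\theta$, and $th^2w(\partial A_i)\le1$.

Repeatedly pick a slow node $i$ that is not yet covered, and select $A_i$. This stops after at least $\theta^2n/32$ and at most $n$ steps. Remove from each selected set the nodes of all earlier ones. The resulting sets $S_j$ are disjoint and nonempty. An edge lies on the boundary of at most two of them, and only if it lies on the boundary of some selected $A_i$. Hence $\sum_jw(\partial S_j)\le2n/(th^2)$.
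\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:crit}]
(a) Let $\tilde E_i$ be $E_i1\{\|E_i\|\le\lambda\sqrt p\}$ minus its mean. By convexity, $\Ex\exp\{\|E_i\|^2/(p\sigma^2)\}\le2$. Together with $x1\{x>u\}\le e^{x-u/2}$, this gives
\begin{equation}\label{eq:trunc}
\|\tilde E_i\|\le2\lambda\sqrt p,\qquad\Ex\|\tilde E_i\|^2\le\Ex\|E_i\|^2\le\sigma^2p,\qquad\Ex\|E_i-\tilde E_i\|^2\le2\sigma^2p\,e^{-\lambda^2/(2\sigma^2)}.
\end{equation}
Define $Z_e=tw_e\nabla_e(R_t\tilde E)$. Since $R_t$ is stochastic, each row of $R_t\tilde E$ has length at most $2\lambda\sqrt p$. Thus $\|Z_e\|\le4\lambda t\sqrt p\,w_e=a_e$, and $Z$ is feasible. Moreover, $BZ=tL_wR_t\tilde E=\tilde E-R_t\tilde E$. The rows of $\tilde E$ are independent and centered, so
\[
\Ex\|E-BZ\|^2\le2\Ex\|E-\tilde E\|^2+2\Ex\|R_t\tilde E\|^2\le4\sigma^2np\,e^{-\lambda^2/(2\sigma^2)}+2\sigma^2p\tr R_t^2 .
\]
Now use $\tr R_t^2\le\tr R_t$, and apply Lemma \ref{lem:oracle} with the $V$ that attains $\cut(t)$.

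(b) Letting $t\to0$ shows that $\theta\le\Theta\le1$. Take $c_1$ and $C_1$ from Lemma \ref{lem:sets}, and set $K=4C_1/(c_1\kappa)$. Among all families of at least $c_1n$ disjoint nonempty sets, fix one $\{S_j\}$ with the least total boundary weight. It satisfies $\sum_jw(\partial S_j)\le C_1n/t$ for every $t$ with $\ret(t)\ge\theta/2$.

We claim that, with probability at least $1-C/n$,
\begin{equation}\label{eq:event}
\sum_j\Big\|\sum_{i\in S_j}E_i\Big\|\ge\frac{c_1\kappa n\sqrt p}{2},\qquad\ip EU\le\frac{\theta np}{4K},\qquad\|E\|^2\le2\sigma^2np .
\end{equation}
The terms of the first sum are independent. Each has mean at least $\kappa\sqrt p$ by Jensen's inequality, and their variances add up to at most $\sigma^2np$. The variable $\ip EU$ is centered with variance at most $\sigma^2np/\kappa^2$. So the first two inequalities follow from Chebyshev's inequality. The third follows from Markov's inequality and $\Ex\exp\{\|E\|^2/(p\sigma^2)\}\le2^n$.

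Assume \eqref{eq:event}. Given any $\gamma>0$, put $t=K\gamma/\sqrt p$ and $G=\hat U-U$. By (P1), $G=E-BZ$ for a feasible flow $Z$.

Suppose first that $\ret(t)\ge\theta/2$. When we sum the rows of $BZ$ over $S_j$, the edges inside $S_j$ cancel. Therefore
\[
\sqrt n\,\|G\|\ge\sum_j\Big\|\sum_{i\in S_j}G_i\Big\|\ge\frac{c_1\kappa n\sqrt p}{2}-\frac{\gamma C_1n}{t}=\frac{c_1\kappa n\sqrt p}{4},
\]
and $\MSE\ge(c_1\kappa/4)^2$.

Suppose instead that $\ret(t)<\theta/2$, so that $\cut(t)\ge\theta/2$. By (P1),
\[
J(\hat U)=\ip{X-\hat U}{\hat U}=\ip{E-G}{U+G}\le\ip EU+\|G\|\,(\|E\|+\|U\|).
\]
Taking $V=\hat U$ in the definition of $\cut(t)$ gives
\[
\frac\theta2\le\MSE+\frac{KJ(\hat U)}{np}\le\MSE+\frac\theta4+\frac{3K}{\kappa}\sqrt{\MSE}.
\]
In both cases, $\MSE$ is bounded below by a positive constant that depends only on $\theta$ and $\kappa$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:iff}}

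\begin{proof}
In case (i), condition on $\Phi$. Necessity follows from Theorem \ref{thm:crit}(b). For sufficiency, choose $t$ with $\ret(t)+\cut(t)\le\Theta+1/n$, and let $\lambda=(\Theta+1/n)^{-1/2}$. The bound in Theorem \ref{thm:crit}(a) then tends to zero in probability, and Markov's inequality applies.

In case (ii), let $E'$ have independent $N(0,s^2)$ entries and be independent of $(E,\Phi)$. Let $\MSE'$ be the error for the data $U+E'$ with the same $\Phi$. By Theorem \ref{thm:all}, \eqref{eq:lipT} and \eqref{eq:shell}, both $\sqrt{\MSE}$ and $\sqrt{\MSE'}$ equal $\sqrt{\cM(s\sqrt p\,I)}+o_P(1)$, uniformly in $\gamma$. Now apply case (i) to $E'$, decreasing $\kappa$ if needed.
\end{proof}

\subsection{Proof of Corollary \ref{cor:limit}}

\begin{proof}
It suffices to find the limit of $\cM(s\sqrt p\,I)$. This follows from Theorem \ref{thm:all} and \eqref{eq:lipT} when $\log n=o(p)$, and from Theorem \ref{thm:gauss} and the variance bound after it in the independent case.

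Translate so that $U_i=\epsilon_i\mu\sqrt p\,z$, where $z$ is a unit vector and $\epsilon_i=\pm1$ is the cluster label. The optimality conditions for \eqref{eq:two} provide $\xi\in[-1,1]$ and $(u,v)$ in the unit disc such that
\[
\mu=x+\beta u,\qquad s=y+\frac{\alpha\xi+\beta v}{\sqrt2},\qquad\xi y=|y|,\qquad2xu+\sqrt2yv=\sqrt{4x^2+2y^2}.
\]
Let $V_i=\sqrt p\,(\epsilon_ixz,\ y\delta_i)\in\R^{p+n}$. For $e=(i,j)$, define
\[
Z_e=\begin{cases}\gamma\,\big(0,\ \xi(\delta_i-\delta_j)/\sqrt2\big)&\text{if }\epsilon_i=\epsilon_j,\\ \gamma\,\big(\epsilon_iuz,\ v(\delta_i-\delta_j)/\sqrt2\big)&\text{otherwise.}\end{cases}
\]
This flow is feasible and satisfies $\ip{Z_e}{\nabla_eV}=\gamma\|\nabla_eV\|$. By (P1), $V=\prox(V+BZ)$.

Put $\alpha_i=\gamma d_i/\sqrt p$, $\beta_i=\gamma d_i'/\sqrt p$ and $Y=[U,s\sqrt p\,I]$. Consider row $i$ of $(V+BZ-Y)/\sqrt p$. Its first block is $\epsilon_i(\beta_i-\beta)uz$. In its second block, coordinate $i$ equals $\{(\alpha_i-\alpha)\xi+(\beta_i-\beta)v\}/\sqrt2$. The coordinate of each neighbor of $i$ has absolute value at most $\gamma/\sqrt{2p}$, and all others vanish. By (P3),
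\[
\frac{\|\prox(Y)-V\|^2}{np}\le\frac1n\sum_{i=1}^n\Big\{2(\alpha_i-\alpha)^2+2(\beta_i-\beta)^2+\frac{\gamma}{\sqrt p}(\alpha_i+\beta_i)\Big\}\to0
\]
in probability. Since $\|V-[U,0]\|^2/(np)=(x-\mu)^2+y^2$, the result follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sbm}}

\begin{proof}
(a) Let $D=(n/2-1)p_w\ge np_w/4$, $\lambda=2\sigma\sqrt{\log(1/\rho)}$ and $\gamma=4\lambda\sqrt p/D$. Take $\tilde E$ as in \eqref{eq:trunc}. Put $Z_e=\nabla_e\tilde E/D$ on edges within clusters, and $Z_e=\gamma\nabla_eU/\Delta$ on edges between them. By (P1), $U=\prox(U+BZ)$, so (P3) gives $\|\hat U-U\|\le\|E-BZ\|$.

Let $N(i)$ be the set of neighbors of $i$ in its own cluster. Row $i$ of $E-BZ$ is the sum of three terms:
\[
E_i-\tilde E_i,\qquad\Big(1-\frac{d_i}{D}\Big)\tilde E_i+\frac1D\sum_{j\in N(i)}\tilde E_j,\qquad\text{and a vector of length }\gamma d_i'.
\]
The degrees $d_i$ and $d_i'$ are binomial, with means $D$ and at most $2\rho D$. By \eqref{eq:trunc}, the second moments of the three terms are at most
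\[
2\sigma^2p\rho^2,\qquad\frac{2\sigma^2p}{D},\qquad16\lambda^2p\Big(4\rho^2+\frac{2\rho}{D}\Big).
\]
The claim follows because $\rho\log(1/\rho)\le1$.

(b) Sufficiency follows from (a). If the condition fails, there is a subsequence along which one of the two cases below holds. In each case we show that $\Theta$ is bounded away from zero with probability tending to one, so that Corollary \ref{cor:iff} rules out consistency.

In the first case, $n(p_w+p_b)$ is bounded. Then a positive fraction of the nodes is isolated with probability tending to one. That fraction is a lower bound for $\ret(t)$ at every $t$.

In the second case, $np_b\to\infty$ and $p_w\le Kp_b$ for a constant $K\ge1$. With probability tending to one, the average degree is at most $Knp_b$. Also, any two sets of at least $n/4$ nodes, one in each cluster, are joined by at least $n^2p_b/32$ edges. Indeed, Chernoff's bound shows that this fails with probability at most $2^n\exp(-n^2p_b/128)\to0$.

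If $tnp_b\le1$, Jensen's inequality applied to the eigenvalues of $L_w$ gives $\ret(t)\ge1/(1+K)$. If $tnp_b>1$, consider any $V$. Either $\|V-U\|^2\ge n\Delta^2/36$, or each cluster has at least $n/4$ rows of $V$ within $\Delta/3$ of its center. In the latter situation, at least $n^2p_b/32$ edges have $\|\nabla_eV\|\ge\Delta/3$. Hence $\cut(t)\ge\min(\kappa^2/36,\ \kappa/96)$.
\end{proof}

\end{document}
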